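# Mean Estimation Under Heterogeneous Privacy: When Is Privacy Exactly Free?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users choose their own privacy levels, the best affine estimator of a bounded mean can give the least demanding users more privacy than they ask for. This extra privacy is known to be free up to a constant factor in the minimax error. We ask when it is free up to a factor $1+o(1)$. For two groups of fixed proportions with privacy levels of order $n^{-1/2}$, we determine the exact saturation threshold. The result covers pure Differential Privacy (DP) and every privacy definition generated by a symmetric, everywhere positive, log-concave noise density. The threshold is finite if and only if the log-density is uniformly curved at some scale. It equals the threshold of the affine estimator if and only if the noise is Gaussian. Under pure DP it is infinite, and protecting one group at $r$ times the level of the other costs a relative error of order $r^{-2}e^{-\sqrt{2v\log r}}$ for large $r$, where $v$ is an explicit constant.

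## I. Introduction

Differential Privacy [1] measures the protection of a user by a parameter $\epsilon$, and a platform may let each user choose it. The server then has to decide how much of each allowance to use. Any part that does not improve accuracy can be handed back as a stronger guarantee.

Chaudhuri and Courtade [2] studied this question for the mean of $n$ bounded samples. A fraction $f$ of the users, whom we call *strict*, require level $\epsilon_1$. The remaining *lax* users require $\epsilon_2=r\epsilon_1$ with $r\ge1$. The best affine estimator stops changing once $r$ exceeds
$$R=1+\frac{8}{nf\epsilon_1^2},$$
and it is minimax optimal up to a universal constant. They conclude that the level $R\epsilon_1$ can be offered for free, even to users whose data is public.

The constant in their lower bound for $r\ge R$ is $1048$, so the result allows the offer to have a substantial price. We study whether the statement can be improved so that the relative price tends to zero. The answer depends on the definition of privacy, in a way that bounds up to constants cannot detect.

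### A. Our Contribution

We fix $f$ and $\lambda=nf\epsilon_1^2$ and let $n$ grow. This is the regime in which $R$ stays away from both $1$ and $\infty$. For example, the saturation experiment in [2, Fig. 1(B)] has $\lambda=7$. Besides pure DP, we treat the definition generated by any symmetric, positive, log-concave density $e^{-V}$.

1. We find the exact threshold $r^*$ from which the minimax error is asymptotically the same as with public lax users (Theorem 1).
2. We show that $r^*$ is finite exactly when $\inf_x[V'(x+h)-V'(x)]>0$ for some $h>0$. The affine threshold is correct for Gaussian DP and is too small for every other definition in the class (Theorem 2).
3. Under pure DP, the setting of [2], no finite $r$ is free. We give matching upper and lower bounds on the price for large $r$ (Theorem 3).
4. We extend the contrast between Gaussian and pure DP to any number of privacy levels, with finite-sample bounds under explicit conditions on the levels (Theorem 4).

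Section II states the results and Section III sketches the proofs. Complete proofs are in the appendices.

### B. Related Work

Saturation of affine weights also appears in the work of Fallah et al. [3] and Cummings et al. [4] on data acquisition. Chaudhuri, Miagkov and Courtade [5] extend [2] to arbitrary privacy levels, again up to a universal constant. Dong and Ge [6] treat Gaussian data. Cyffers and Ziani [7] compare the affine estimator with estimators that use a single privacy level, and ask whether their conclusions depend on the definition of privacy. Weighted combinations of public and private data are analyzed in [8], [9]. To our knowledge, none of these works decides whether the minimax error itself saturates.

The privacy definitions below belong to the hypothesis-testing framework of Dong, Roth and Su [10]. Awan and Dong [11] show that log-concave noise generates exactly the symmetric guarantees that are infinitely divisible under group privacy.

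Our proofs use several earlier ideas. Splitting an estimator into one-sided tests goes back to Karlin and Rubin [12]. Awan and Vadhan [13] describe private tests through the quantile function of the noise. Lemma 6 combines the two, and is a continuous relative of the universal optimality theorem of Ghosh, Roughgarden and Sundararajan [14]. Lemma 2 uses Stein's method to show that a strongly log-concave law of nearly maximal variance is nearly Gaussian, an idea found in Courtade and Fathi [15].

## II. Problem Definition

Let $N$ have density $p=e^{-V}$, where $V:\mathbb R\to\mathbb R$ is even and convex. We write $V'$ for the right derivative and $F$ for the distribution function of $N$. For $\alpha\in[0,1]$, let
$$\Gamma_\epsilon(\alpha)=F(F^{-1}(\alpha)+\epsilon),\qquad I(\alpha)=p(F^{-1}(\alpha)),$$
with $I(0)=I(1)=0$.

**Definition 1.** A randomized algorithm $M$ on $[-\frac12,\frac12]^n$ is *$(N,\boldsymbol\epsilon)$-DP* if
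$$\mathbb P\{M(\boldsymbol x)\in S\}\le\Gamma_{\epsilon_i}\big(\mathbb P\{M(\boldsymbol x')\in S\}\big)$$
for all $i$, all measurable $S$, and all $\boldsymbol x,\boldsymbol x'$ that differ only in entry $i$. *Pure $\boldsymbol\epsilon$-DP* is the same condition with $e^{\epsilon_i}\alpha$ in place of $\Gamma_{\epsilon_i}(\alpha)$. A user with $\epsilon_i=\infty$ is *public* and imposes no condition.

Standard Gaussian $N$ gives Gaussian DP. Whenever we discuss pure DP, $N$ denotes the Laplace variable with density $\frac12e^{-|x|}$.

For i.i.d. data from a distribution $P$ on $[-\frac12,\frac12]$ with mean $\mu_P$, define
$$E(M)=\sup_P\mathbb E(M(\boldsymbol X)-\mu_P)^2,\qquad L(\boldsymbol\epsilon)=\inf_M E(M),$$
where $M$ ranges over all algorithms satisfying the chosen definition of privacy.

Fix $\lambda>0$ and a rational $f\in(0,1)$, and let $n\to\infty$ with $nf$ an integer. For $r\in[1,\infty]$, let $L_n(r)$ be the minimax error when $nf$ users have level $\epsilon_1=\sqrt{\lambda/(nf)}$ and the others have level $r\epsilon_1$.

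### A. Main Results

The results are expressed through a scalar estimation problem. Let
$$v=\frac{\lambda}{4(1-f)},\qquad D\sim\mathcal N(0,v),\qquad Y=D+N,$$
with $D$ and $N$ independent, and put
$$\psi(y)=\mathbb E[D\mid Y=y],\qquad J^*=\mathbb E(\psi(Y)-D)^2.$$

For a $C^1$ function $g$ with $0<g'\le1$, define
$$\rho_g=\frac{1/g'-f}{1-f},\qquad 
r(g)=\sup\frac{\big|\sum_{j=1}^k(-1)^j\rho_g(d+x_j)\,p(x_j)\big|}{I(\mathbb P\{N\in B\})}.\tag{1}$$
The supremum is over $d\in\mathbb R$, $k\ge1$ and $x_1<\dots<x_k$. Here $B=(x_1,x_2]\cup(x_3,x_4]\cup\cdots$, with the last interval unbounded when $k$ is odd. Lemma 2 shows that $0<\psi'<1$, so we may set
$$r^*=r(\psi),\qquad R_N=1+\frac{4\,\mathsf{Var}(N)}{\lambda}.$$
The number $R_N$ is the saturation threshold of affine estimators (Remark 1). For Laplace noise it equals $R$.

**Theorem 1 (Exact Threshold).** *Under $(N,\boldsymbol\epsilon)$-DP or pure DP, with $f$ and $\lambda$ fixed,*
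$$nL_n(\infty)\to\frac14+\frac f\lambda J^*.$$
*Moreover, for each fixed $r\in[1,\infty)$:*

*(A) if $r\ge r^*$, then $L_n(r)/L_n(\infty)\to1$;*

*(B) if $r<r^*$, then $\liminf_n L_n(r)/L_n(\infty)>1$.*

**Theorem 2 (Location of the Threshold).** *For every $f$ and $\lambda$:*

*(A) $r^*<\infty$ if and only if*
$$\inf_{x\in\mathbb R}\,[V'(x+h)-V'(x)]>0\quad\text{for some }h>0;\tag{2}$$

*(B) $r^*\ge R_N$, with equality if and only if $N$ is Gaussian.*

Laplace noise violates (2), so the error under pure DP never saturates in this regime. The next theorem gives the rate at which it approaches the public value.

**Theorem 3 (Price Under Pure DP).** *Let $\omega(r)=r^{-2}e^{-\sqrt{2v\log r}}$. There are $c,C,r_0>0$, depending only on $f$ and $\lambda$, such that under pure DP, for every fixed $r\ge r_0$,*
$$1+c\,\omega(r)\le\liminf_n\frac{L_n(r)}{L_n(\infty)}\le\limsup_n\frac{L_n(r)}{L_n(\infty)}\le1+C\,\omega(r).$$

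The last theorem allows every user to have a different level, as in [5].

**Theorem 4 (Many Privacy Levels).**

*(A) Under Gaussian DP, let $\gamma$ solve $\sum_{i:\epsilon_i<\gamma}\epsilon_i(\gamma-\epsilon_i)=4$, and let $S=\sum_i\min\{1,\epsilon_i/\gamma\}$. If $\gamma\le1$, then for a universal constant $C$,*
$$\frac{1-C/\sqrt S}{4S}\le L(\boldsymbol\epsilon)\le L(\boldsymbol\epsilon\wedge\gamma)\le\frac1{4S}.$$

*(B) Under pure DP, for each $\Lambda\ge1$ there are $c,n_0>0$ with the following property. Let $U$ be a set of $n_U\ge n_0$ users, and let $\boldsymbol\epsilon^U$ be obtained by making them public. If $\|\boldsymbol\epsilon\|_\infty\le1$, $\|\boldsymbol\epsilon\|_1\le\Lambda\sqrt{n_U}$ and $L(\boldsymbol\epsilon)\le\Lambda/n_U$, then*
$$L(\boldsymbol\epsilon^U)\le(1-c)L(\boldsymbol\epsilon).$$

For large $n$, the conditions of (B) hold for any fixed number of groups with fixed proportions and levels of order $n^{-1/2}$, with $U$ any one of the groups.

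The upper bounds in Theorems 1 and 3 come from the following estimator.

> **Algorithm 1: Private mean with link function $g$**
>
> 1. Set aside $(1+o(1))n^{3/4}$ users, in the proportions $f:1-f$. Let $n_1'$ strict and $n_2'$ lax users remain, and put $b'=n_1'\epsilon_1$.
> 2. Average the strict data set aside, add an independent copy of $N/((nf-n_1')\epsilon_1)$, and clip to $[-\frac12,\frac12]$. Call the result $\tilde\mu$.
> 3. Round each remaining datapoint to $\pm\frac12$, independently and without bias. Let $A_j$ be the rounded average of group $j$ plus fresh $\mathcal N(0,\tilde\mu^2/n_j')$ noise.
> 4. Return $A_2+\frac f{b'}\,g\big(b'(A_1-A_2)+N\big)$, clipped to $[-\frac12,\frac12]$.

Steps 1–3 only make the asymptotic variance the same for every $P$.

**Remark 1.** The quantity $r(g)$ is the smallest ratio $\epsilon_2/\epsilon_1$ at which the formula in Step 4 protects the lax users (Lemma 3). Affine estimators correspond to $g(y)=cy$, for which $r(g)=(1/c-f)/(1-f)$. The best slope is $c=v/(v+\mathsf{Var}(N))$, which gives $r(g)=R_N$.

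### B. Interpreting the Bounds

**Table I: Affine and exact saturation thresholds.**

| Privacy definition | Affine threshold | Exact threshold $r^*$ |
|---|---|---|
| Pure DP | $1+8/\lambda$ | $\infty$ |
| $p\propto e^{-\lvert x\rvert^q}$, $1\le q<2$ | $R_N$ | $\infty$ |
| Gaussian DP | $1+4/\lambda$ | $1+4/\lambda$ |
| $p\propto e^{-\lvert x\rvert^q}$, $q>2$ | $R_N$ | finite, larger than $R_N$ |

**Why the noise matters.** The lax users receive free privacy only through the noise added for the strict users. The optimal estimator passes this noise through $\psi$, so little of it survives where $\psi$ is nearly flat. Condition (2) says exactly that $\psi'$ stays away from zero.

**Pure DP.** Here $|\psi|<v$. The optimal estimator with public lax users therefore stays in a window of width $O(n^{-1/2})$ around their average. An estimator that protects these users must sometimes leave the window, and this costs accuracy.

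**Relation to [2], [5].** Our results are consistent with their theorems, which hold up to constants. We show that the constant in the saturation statement cannot be brought down to $1$ under pure DP, even if $R$ is replaced by any larger finite threshold. We do not claim that the price is numerically large.

## III. Proof Sketches

### A. Upper Bound

After scaling, the difference of the two group averages behaves like $D$. Algorithm 1 then has error about $\frac1n[\frac14+\frac f\lambda\mathbb E(g(Y)-D)^2]$, which is smallest for $g=\psi$. For Theorem 3 we modify $\psi$ where it comes within about $1/r$ of its limits $\pm v$. The modification must be smooth, because the Jacobian of the link also leaks information.

### B. Lower Bound

We write the squared error as an integral of the errors of the tests $\{M>t\}$. In the limit, privacy of the strict users alone determines a unique best test for each $t$. An estimator that matches the public error must nearly use this test for most $t$. Its output distribution then converges, near a suitable location, to the one produced by $g=\psi$. Privacy of the lax users passes to the limit and forces $r\ge r(\psi)$. For Theorem 3 we also use that privacy of the lax users limits how quickly the best test can vary with their average.

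## IV. Conclusion

For two groups with levels of order $n^{-1/2}$, exact saturation is governed by the curvature of the noise that defines privacy. Within our class, only Gaussian DP saturates where the affine estimator does, and pure DP does not saturate at all. It remains to find the exact error below $r^*$ and to treat noise of bounded support. The exact threshold for general noise with three or more groups is also open.

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[2] S. Chaudhuri and T. A. Courtade, "Mean estimation under heterogeneous privacy: Some privacy can be free," *ISIT*, 2023.

[3] A. Fallah, A. Makhdoumi, A. Malekian, and A. Ozdaglar, "Optimal and differentially private data acquisition: Central and local mechanisms," *Operations Research*, 2024.

[4] R. Cummings, H. Elzayn, E. Pountourakis, V. Gkatzelis, and J. Ziani, "Optimal data acquisition with privacy-aware agents," *SaTML*, 2023.

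[5] S. Chaudhuri, K. Miagkov, and T. A. Courtade, "Mean estimation under heterogeneous privacy demands," *IEEE Trans. Inf. Theory*, 2025.

[6] W. Dong and L. Ge, "Tight bounds for Gaussian mean estimation under personalized differential privacy," arXiv:2601.15682.

[7] E. Cyffers and J. Ziani, "Limits of personalizing differential privacy budgets," arXiv:2605.13503.

[8] C. Ferrando, J. Gillenwater, and A. Kulesza, "Combining public and private data," arXiv:2111.00115.

[9] A. Lowy, Z. Li, T. Huang, and M. Razaviyayn, "Optimal differentially private model training with public data," arXiv:2306.15056.

[10] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. R. Stat. Soc. B*, 2022.

[11] J. Awan and J. Dong, "Log-concave and multivariate canonical noise distributions for differential privacy," *NeurIPS*, 2022.

[12] S. Karlin and H. Rubin, "The theory of decision procedures for distributions with monotone likelihood ratio," *Ann. Math. Statist.*, 1956.

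[13] J. Awan and S. Vadhan, "Canonical noise distributions and private hypothesis tests," *Ann. Statist.*, 2023.

[14] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," *SIAM J. Comput.*, 2012.

[15] T. A. Courtade and M. Fathi, "Stability of the Bakry–Émery theorem on $\mathbb R^n$," *J. Funct. Anal.*, 2020.

[16] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*. Springer, 2011.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[18] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci.*, 1953.

## Appendix A: Useful Results

In Appendices A–C, we put $a=r(1-f)/f$, and constants may depend on $f$, $\lambda$ and $N$. We write $m$ for the density of $Y$ and $\varphi_v$ for that of $D$.

Since $V'$ is nondecreasing, $I$ and $\Gamma_\epsilon$ are concave. In particular, mixtures of private algorithms are private. Also $I(\alpha)=I(1-\alpha)$. Among sets $B$ of a given probability, $\mathbb E[V'(N)\mathbf 1_B(N)]$ is extremized by half-lines, so
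$$\Big|\int_Bp'\Big|\le I(\mathbb P\{N\in B\}).\tag{3}$$

Call $G:\mathbb R\to[0,1]$ *$c$-regular* if $G(x+h)\le\Gamma_{c|h|}(G(x))$ for all $x,h$. This holds exactly when $G\equiv0$, $G\equiv1$, or $F^{-1}\circ G$ is $c$-Lipschitz. Equivalently, $G$ is Lipschitz and $|G'|\le cI(G)$ almost everywhere. By (3), the function $x\mapsto\mathbb P\{x+N\in B\}$ is $1$-regular.

We also use the loss $\ell(x,\alpha)=2x_+(1-\alpha)+2(-x)_+\alpha$. It satisfies
$$\int\ell(x-t,\mathbf 1\{w>t\})\,dt=(w-x)^2,\qquad \ell(x,\alpha)-\ell(x,\alpha')=2x(\alpha'-\alpha).\tag{4}$$

**Lemma 1.** *Let $\alpha,\alpha'$ be the probabilities of an output event on two datasets that differ in entry $i$. Under either definition of privacy,*
$$|\alpha-\alpha'|\le\epsilon_i\,(I(\alpha')+o(1))$$
*uniformly as $\epsilon_i\to0$. For Laplace $N$, $(N,\boldsymbol\epsilon)$-DP implies pure $\boldsymbol\epsilon$-DP.*

*Proof.* Under $(N,\boldsymbol\epsilon)$-DP, we have $\Gamma_{-\epsilon_i}(\alpha')\le\alpha\le\Gamma_{\epsilon_i}(\alpha')$, and $p$ is uniformly continuous. For Laplace noise, $I(\alpha)=\min\{\alpha,1-\alpha\}$. Applying pure DP to the event and its complement gives $|\alpha-\alpha'|\le(e^{\epsilon_i}-1)I(\alpha')$. Finally, $\partial_\epsilon\Gamma_\epsilon=I(\Gamma_\epsilon)\le\Gamma_\epsilon$ gives $\Gamma_\epsilon(\alpha)\le e^\epsilon\alpha$. ∎

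The lower bounds in Appendix C use privacy only through the inequality in Lemma 1. The upper bounds in Appendix B satisfy $(N,\boldsymbol\epsilon)$-DP. Hence both cover pure DP.

**Lemma 2.** *The function $\psi=-vm'/m$ is smooth and odd, $0<\psi'<1$, and $\psi''$ is bounded. Moreover, $\inf\psi'>0$ if and only if (2) holds.*

*Proof.* The formula for $\psi$ follows from $x\varphi_v(x)=-v\varphi_v'(x)$. Given $Y=y$, the variable $N$ has density proportional to $e^{-V(x)-(x-y)^2/2v}$. We mark its moments by a subscript $y$. Integration by parts gives, for Lipschitz $u$,
$$\mathbb E_yu'(N)=\mathsf{Cov}_y(u(N),V'(N))+\mathsf{Cov}_y(u(N),N)/v.\tag{5}$$
Differentiate $\psi(y)=y-\mathbb E_yN$ and use (5) with $u(x)=x$. With $\tilde N$ a conditionally independent copy of $N$,
$$\psi'(y)=1-\frac{\mathsf{Var}_y(N)}v=\frac12\,\mathbb E_y\big[(V'(N)-V'(\tilde N))(N-\tilde N)\big].\tag{6}$$
Thus $0<\psi'<1$. Next, $\psi''=-\mathbb E_y(N-\mathbb E_yN)^3/v^2$. This is bounded, because the third absolute central moment of a log-concave law is at most a universal constant times its variance to the power $3/2$.

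Suppose the infimum in (2) equals $c_0>0$. By the two-copy formula for covariance and (6),
$$|\mathsf{Cov}_y(u(N),V'(N))|\le\|u'\|_\infty\psi'(y).$$
So by (5), the variable $W=(N-\mathbb E_yN)/\sqrt v$ satisfies
$$|\mathbb E_y[u'(W)-Wu(W)]|\le\|u'\|_\infty\psi'(y)$$
for every Lipschitz $u$. For each Borel set $A$, Stein's equation $u'(w)-wu(w)=\mathbf 1_A(w)-\mathbb P\{\mathcal N(0,1)\in A\}$ has a solution with $\|u'\|_\infty\le2$ [16, Lemma 2.4]. Hence $W$ is within $2\psi'(y)$ of $\mathcal N(0,1)$ in total variation. With $q=\mathbb P\{|\mathcal N(0,2v)|\ge h\}$, equation (6) gives
$$\psi'(y)\ge\tfrac12c_0h\,\mathbb P_y\{|N-\tilde N|\ge h\}\ge\tfrac12c_0h\,(q-4\psi'(y)).$$
Therefore $\inf\psi'\ge c_0hq/(2+4c_0h)>0$.

Suppose instead that (2) fails. Choose $x_k$ with $V'(x_k+k)-V'(x_k-k)\le1/k$, and let $y_k=x_k+vV'(x_k)$. Given $Y=y_k$, the density of $N-x_k$ is proportional to $e^{-V_k}\varphi_v$, where
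$$V_k(x)=V(x_k+x)-V(x_k)-xV'(x_k).$$
We have $V_k\ge0$, and $V_k(x)\le|x|/k$ for $|x|\le k$. By dominated convergence $\mathsf{Var}_{y_k}(N)\to v$, so $\psi'(y_k)\to0$. ∎

**Lemma 3.** *Let $g$ be $C^1$ with $0<g'\le1$, and let $T_g(z)=z_2+f\,g(z_1-z_2+N)$. For finite $r$, the following are equivalent:*

*(i) $r\ge r(g)$;*

*(ii) $z_2\mapsto\mathbb P\{T_g(z)\in S\}$ is $a$-regular for every $z_1$ and every finite union of intervals $S$;*

*(iii) the same holds for every Borel set $S$.*

*Further, $r(g)\ge\sup\rho_g$. If $\rho_g$ is bounded and Lipschitz, then*
$$r(g)\le2\|\rho_g\|_\infty+\frac{\|\rho_g'\|_\infty}{2p(0)}.\tag{7}$$

*Proof.* Put $d=z_1-z_2$. An endpoint $t_j$ of $S$ in the range of $T_g(z)$ corresponds to the noise value $x_j=g^{-1}((t_j-z_2)/f)-d$, and
$$\frac{\partial x_j}{\partial z_2}=1-\frac1{fg'(d+x_j)}=-\frac{1-f}f\,\rho_g(d+x_j).$$
Thus, when all endpoints lie in the range,
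$$\Big|\frac{\partial}{\partial z_2}\mathbb P\{T_g(z)\in S\}\Big|=\frac{1-f}f\,\Big|\sum_j(-1)^j\rho_g(d+x_j)p(x_j)\Big|.$$
Every choice of $d,x_1,\dots,x_k$ arises in this way, so (ii) implies (i).

Taking $k=1$ in (1) gives $r(g)\ge\sup\rho_g$. Under (i), $g'$ is therefore bounded away from zero, so the range is $\mathbb R$ and the same formula gives (ii). To obtain (iii), approximate a Borel set by finite unions of intervals under the two laws being compared.

For (7), pass to the complement if necessary so that $\alpha=\mathbb P\{N\in B\}\le\frac12$. The numerator in (1) is
$$\Big|\int_B\big(\rho_g(d+x)p(x)\big)'dx\Big|\le\|\rho_g'\|_\infty\,\alpha+\|\rho_g\|_\infty\int_B|p'|.$$
Concavity gives $I(\alpha)\ge2p(0)\alpha$. Applying (3) to $B\cap(0,\infty)$ and $B\cap(-\infty,0)$ gives $\int_B|p'|\le2I(\alpha)$. ∎

*Proof of Theorem 2.* (A) If (2) fails, then $\sup\rho_\psi=\infty$ by Lemma 2, so $r^*=\infty$. If (2) holds, then $\rho_\psi$ and $\rho_\psi'$ are bounded, and (7) applies.

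(B) Let $c=v/(v+\mathsf{Var}(N))$, so that $R_N=(1/c-f)/(1-f)$. If $N$ is Gaussian, then $\psi(y)=cy$, and (3) gives $r^*=R_N$.

Conversely, suppose $r^*\le R_N$. Then $\sup\rho_\psi\le R_N$, so $\psi(y)-cy$ is nondecreasing. But
$$\mathsf{Cov}(\psi(Y)-cY,\,Y)=v-c\,\mathsf{Var}(Y)=0.$$
Hence $\psi(y)-cy$ is constant, and it is zero because it is odd. The equation $-vm'/m=cy$ shows that $Y$ is Gaussian. Dividing characteristic functions shows that $N$ is Gaussian. ∎

**Lemma 4.** *Let $N$ be Laplace. Then $m(y)\asymp e^{-|y|}$, the range of $\psi$ is $(-v,v)$, and $\chi=\psi^{-1}$ satisfies*
$$\chi'(\tau)+\frac{|\chi''(\tau)|}{\chi'(\tau)}\le\frac{C_0}{v-|\tau|}.\tag{8}$$
*As $K\to\infty$, the point $y_K=\chi(v-1/K)$ equals $v+\sqrt{2v\log K}+o(1)$.*

*Proof.* With $\Phi$ the standard normal distribution function, $m=m_1+m_2$, where
$$m_1=\tfrac12e^{v/2-y}\,\Phi\Big(\frac{y-v}{\sqrt v}\Big),\qquad m_2=\tfrac12e^{v/2+y}\,\Phi\Big(-\frac{y+v}{\sqrt v}\Big).$$
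We have $m'=m_2-m_1$ and $m''=m-\varphi_v$. Put $\eta=\varphi_v/m$. Then
$$v-\psi=\frac{2vm_2}m,\qquad\psi'=v\eta-\frac{v^2-\psi^2}v,\qquad\psi''=(\psi-y)\eta+\frac{2\psi\psi'}v.$$
As $y\to\infty$, Mills' ratio gives $m_2\sim v\varphi_v(y)/(2y)$, while $m\sim\frac12e^{v/2-y}$. Hence
$$\eta\sim2\varphi_v(y-v),\qquad v-\psi\sim v^2\eta/y,\qquad\psi'\sim v\eta,\qquad\psi''\sim-y\eta.$$
So $(v-\psi)/\psi'$ and $(v-\psi)|\psi''|/\psi'^2$ are bounded on $[0,\infty)$, which is (8). Finally, $v-\psi(y_K)=1/K$ gives $(y_K-v)^2=2v\log K+O(\log\log K)$. ∎

## Appendix B: Upper Bound Proof

**Lemma 5.** *Let $g$ be $C^1$ with $0<g'\le1$, and let $r(g)\le r\le\infty$. Then Algorithm 1 is $(N,\boldsymbol\epsilon)$-DP, and*
$$\limsup_n\,nL_n(r)\le\frac14+\frac f\lambda\Big(J^*+\mathbb E(g(Y)-\psi(Y))^2\Big).$$

*Proof.* The users set aside affect the output only through $\tilde\mu$, which is private by (3). For the other users, condition on $\tilde\mu$, the Gaussian noise, and the uniform variables used for rounding. Before clipping, the output is $T_g(z)/b'$ with $z_j=b'A_j$. A strict user moves $z_1$ by at most $\epsilon_1$, and the output depends on $z_1$ only through $z_1+N$. A lax user moves $z_2$ by at most $\epsilon_1f/(1-f)$, so Lemma 3 gives the level $r\epsilon_1$. Removing the conditioning forms a mixture, which preserves privacy.

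Take any sequence of distributions. After passing to a subsequence, their means $\mu_n$ converge to some $\mu$. The noise in Step 2 is of order $n^{-1/4}$, so $\tilde\mu\to\mu$ in probability. A rounded datapoint has variance $\frac14-\mu_n^2$. Hence the variables $\sqrt{n_j'}(A_j-\mu_n)$ converge jointly to independent $\mathcal N(0,\frac14)$ variables.

With $\bar A=fA_1+(1-f)A_2$ and $D'=b'(A_1-A_2)$, the unclipped error is
$$(\bar A-\mu_n)+\frac f{b'}\big(g(D'+N)-D'\big).$$
The pair $(\sqrt n(\bar A-\mu_n),D')$ converges to independent centered Gaussians with variances $\frac14$ and $v$. Also $nf^2/b'^2\to f/\lambda$. Since $g$ is Lipschitz, $\sqrt n$ times the error has bounded fourth moment. Its second moment therefore tends to $\frac14+\frac f\lambda\mathbb E(g(Y)-D)^2$, which equals the stated bound. ∎

*Proof of the upper bound in Theorem 3.* Let $K$ be large and $\tau_K=v-1/K$. Let $k_0=\chi$ on $[-\tau_K,\tau_K]$, extended affinely to a $C^1$ function on $\mathbb R$. Define
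$$h(\tau)=\log\big(1+e^{K(\tau-v)}\big),\qquad k(\tau)=k_0(\tau)+h(\tau)-h(-\tau),\qquad g=k^{-1}.$$
By (8), together with $0<h'<K$ and $0<h''\le Kh'$, we have $1\le k'\le CK$ and $|k''|\le CKk'$. Since
$$(1-f)\rho_g=k'\circ g-f,\qquad(1-f)\rho_g'=(k''/k')\circ g,$$
inequality (7) gives $r(g)\le C_1K$. We take $K=r/C_1$.

By (4) and symmetry,
$$\mathbb E(g(Y)-\psi(Y))^2=2\int_0^\infty\mathbb E\,\ell\big(\psi(Y)-\tau,\mathbf 1\{Y>k(\tau)\}\big)\,d\tau.$$
Note that $k\ge k_0$ on $[0,\infty)$. We split the integral into three ranges.

*Range $0\le\tau\le\tau_K$.* Put $w=v-\tau$. The loss is at most $2w$, and it vanishes unless $\chi(\tau)<Y\le k(\tau)$. This interval has length at most $e^{-Kw}$. Integrating (8) gives $y_K-\chi(\tau)\le C_0\log(Kw)$, so $m\le Ce^{-y_K}(Kw)^{C_0}$ on the interval. The contribution is at most
$$Ce^{-y_K}\int_0^\infty w(Kw)^{C_0}e^{-Kw}\,dw\le C'K^{-2}e^{-y_K}.$$

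*Range $\tau_K<\tau\le v$.* The loss is at most $2/K$ and vanishes unless $Y>y_K$. The contribution is $O(K^{-2}e^{-y_K})$.

*Range $\tau>v$.* Put $w=\tau-v$. The loss vanishes unless $Y>k(\tau)\ge y_K+(Kw-1)_+$, and it is then at most $2(w+1/K)$. The contribution is again $O(K^{-2}e^{-y_K})$.

Lemma 4 gives $K^{-2}e^{-y_K}\asymp\omega(r)$. The bound now follows from Lemma 5 and the limit of $nL_n(\infty)$, which is proved in Appendix C. ∎

## Appendix C: Lower Bound Proof

Define
$$\kappa(\tau)=\mathbb E\,\ell(D-\tau,\mathbf 1\{\psi(Y)>\tau\}),\qquad G^*(\tau,d)=\mathbb P\{\psi(d+N)>\tau\}.$$
By (4), $\int\kappa=J^*$. The function $G^*$ is continuous.

**Lemma 6.** *Let $G$ be $1$-regular, let $\tau\in\mathbb R$, and put $k=\tau-F^{-1}(G(\tau))\in[-\infty,\infty]$. Then*
$$\mathbb E\,\ell(D-\tau,G(D))\ge\kappa(\tau)+\mathbb E\,\ell\big(\psi(Y)-\tau,\mathbf 1\{Y>k\}\big).\tag{9}$$
*The left side equals $\kappa(\tau)$ only if $G=G^*(\tau,\cdot)$.*

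*Proof.* Regularity gives $G(d)\le F(d-k)$ for $d>\tau$ and $G(d)\ge F(d-k)$ for $d<\tau$. By (4), replacing $G(d)$ with $F(d-k)=\mathbb P\{d+N>k\}$ lowers the loss pointwise. The expectation drops strictly unless the two functions agree. Using (4) again and conditioning on $Y$,
$$\mathbb E\,\ell(D-\tau,\mathbf 1\{Y>k\})-\kappa(\tau)=2\,\mathbb E\big[(\psi(Y)-\tau)(\mathbf 1\{\psi(Y)>\tau\}-\mathbf 1\{Y>k\})\big].$$
This is the last term in (9). It vanishes only if $\{Y>k\}=\{\psi(Y)>\tau\}$ almost surely, and then $F(d-k)=G^*(\tau,d)$. ∎

### A. Passing to the Limit

Let $M_n$ be any private estimators. Put $\beta=\lceil\sqrt n\rceil$, draw $\theta+\frac12\sim\mathrm{Beta}(\beta,\beta)$, and let the data take values $\pm\frac12$ with mean $\theta$. Let $b=nf\epsilon_1$, and let $Z_j$ be $b$ times the average of group $j$. Define
$$\bar Z=fZ_1+(1-f)Z_2,\qquad D_n=Z_1-Z_2,\qquad T=b(1+2\beta/n)M_n.$$
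The posterior mean of $\theta$ is $\bar Z/(b(1+2\beta/n))$. The expected posterior variance is $\beta/(2(2\beta+1)(n+2\beta))\sim1/(4n)$. Since $b^2=\lambda fn$,
$$nE(M_n)\ge(1-o(1))\Big(\frac14+\frac{\mathbb E(T-\bar Z)^2}{\lambda f}\Big).\tag{10}$$

Let $n_2=n(1-f)$, let $s=b/\sqrt{8\beta}\asymp n^{1/4}$, and let $\varphi$ be the standard normal density. Two facts hold uniformly over possible values $z=O(s)$ of $Z_2$:
$$\mathbb P\{Z_2=z\}\sim\frac{b}{n_2s}\,\varphi(z/s),\qquad(D_n\mid Z_2=z)\Rightarrow\mathcal N(0,v).\tag{11}$$
For the first, put $x=z/b$. The beta-binomial mass is proportional to
$$\prod_{j=1}^{\beta-1}\Big(1-\frac{x^2}{(1/2+j/n_2)^2}\Big).$$
This product is $e^{-4\beta x^2+o(1)}$ for $z=O(s)$, and it is at most $e^{-(\beta-1)x^2}$ everywhere when $n$ is large. For the second, the conditional law of $b\theta-z$ is a rescaled Beta law. It is asymptotically normal with mean $O(s\beta/n)=o(1)$ and variance $\lambda f/(4(1-f))$. Given $\theta$, the variable $Z_1-b\theta$ is asymptotically $\mathcal N(0,\lambda/4)$. The two variances add up to $v$.

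For $\xi\in\mathbb R$, put $\tau_\xi=(s\xi-Z_2)/f$, so that $\bar Z-s\xi=f(D_n-\tau_\xi)$. Define
$$G_{n,\xi}(\tau,d)=\mathbb P\{T>s\xi\mid\tau_\xi=\tau,\ D_n=d\},$$
$$j_n(\xi)=\frac{s}{f\varphi(\xi)}\,\mathbb E\,\ell\big(D_n-\tau_\xi,\,G_{n,\xi}(\tau_\xi,D_n)\big).$$
By (4), $\mathbb E(T-\bar Z)^2=f^2\int j_n\varphi$. Thus (10) becomes
$$nE(M_n)\ge(1-o(1))\Big(\frac14+\frac f\lambda\int j_n\varphi\Big).\tag{12}$$

Call $G:\mathbb R^2\to[0,1]$ *admissible* if, for all $(\tau,d)$, the function $h\mapsto G(\tau,d+h)$ is $1$-regular and $h\mapsto G(\tau+h/f,d+h)$ is $a$-regular. These two directions correspond to moving $Z_1$ and $Z_2$. Put
$$J(G)=\int\mathbb E\,\ell(D-\tau,G(\tau,D))\,d\tau.$$

**Lemma 7.** *Let $(\xi_n)$ be bounded.*

*(i) For every $r\le\infty$, $\liminf j_n(\xi_n)\ge J^*$.*

*(ii) Let $r<\infty$ and let $S_n$ be Borel sets. Every subsequence of the grid functions*
$$H_n(z)=\mathbb P\{T\in S_n\mid Z_1=s\xi_n+z_1,\ Z_2=s\xi_n+z_2\}$$
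*has a further subsequence that converges locally uniformly. The limit is $1$-regular in $z_1$ and $a$-regular in $z_2$.*

*(iii) Let $r<\infty$. Every subsequence has a further subsequence along which $G_{n,\xi_n}$ converges locally uniformly to an admissible $G$ and $\liminf j_n(\xi_n)\ge J(G)$.*

*Proof.* The grid has spacing $\epsilon_1$ in $z_1$ and $\epsilon_1f/(1-f)$ in $z_2$. It eventually extends past any compact set, because $s=o(b)$.

Given $(Z_1,Z_2)$, the data are uniform among the datasets with those group sums. Flipping a uniformly chosen entry $-\frac12$ of one group couples the laws at adjacent grid points. By Lemma 1 and concavity of $I$, the difference quotients of $H_n$ are at most $I(H_n)+o(1)$ in absolute value in the direction $z_1$. For finite $r$, they are at most $a(I(H_n)+o(1))$ in the direction $z_2$. The Arzelà–Ascoli theorem gives a convergent subsequence. Summing the increments along segments shows that the limit $H$ satisfies $|\partial_1H|\le I(H)$ and $|\partial_2H|\le aI(H)$ on every line in the respective direction. This proves (ii). When $r=\infty$, the argument still applies along each convergent sequence of lines on which $z_2$ is constant.

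Let $\tau^{(n)}$ be the grid value of $\tau_{\xi_n}$ nearest to $\tau$. Spreading each grid mass over its cell gives
$$j_n(\xi_n)=\int\nu_n(\tau)\,\mathbb E\big[\ell\big(D_n-\tau^{(n)},G_{n,\xi_n}(\tau^{(n)},D_n)\big)\,\big|\,\tau_{\xi_n}=\tau^{(n)}\big]\,d\tau,$$
where $\nu_n\to1$ pointwise by (11).

Fix $\tau$, and take any subsequence along which $G_{n,\xi_n}(\tau^{(n)},\cdot)$ converges locally uniformly. Its limit $G_\tau$ is $1$-regular. Since $\ell$ is continuous and nonnegative, (11) shows that the conditional expectation has lower limit at least $\mathbb E\,\ell(D-\tau,G_\tau(D))$. By Lemma 6 this is at least $\kappa(\tau)$, so Fatou's lemma gives (i). For (iii), take the subsequence from (ii) with $S_n=(s\xi_n,\infty)$. Then $G_\tau=G(\tau,\cdot)$ for every $\tau$, and Fatou's lemma applies again. ∎

### B. Proof of Theorem 1

Lemma 7(i), Fatou's lemma and (12) give $\liminf nL_n(\infty)\ge\frac14+\frac f\lambda J^*$. Lemma 5 with $g=\psi$ gives the matching upper bound for $r=\infty$ and for every $r\ge r^*$. This proves the first statement and (A).

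For (B), let $r$ be finite and suppose that $\liminf L_n(r)/L_n(\infty)=1$. We show that $r\ge r^*$.

Along a subsequence, (12) provides estimators with $\limsup\int j_n\varphi\le J^*$. By Lemma 7(i), the bounded functions $(J^*-j_n)_+$ tend to zero pointwise. It follows that $\int|j_n-J^*|\varphi\to0$.

Fix $t_1<\dots<t_k$. Since $s\to\infty$,
$$\int_{-1}^1\sum_{i=1}^k|j_n(\xi+t_i/s)-J^*|\,d\xi\to0.$$
So there are $\xi_n\in[-1,1]$ such that $j_n(\xi_n+t_i/s)\to J^*$ for every $i$.

By Lemma 7(iii), each subsequential limit $G$ of $G_{n,\xi_n+t_i/s}$ has $J(G)\le J^*$. By Lemma 6, $G(\tau,\cdot)=G^*(\tau,\cdot)$ for almost every $\tau$, and hence $G=G^*$ by continuity. Therefore, locally uniformly in $z$,
$$\mathbb P\{T-s\xi_n>t_i\mid Z_j=s\xi_n+z_j,\ j=1,2\}\to G^*\Big(\frac{t_i-z_2}f,\,z_1-z_2\Big)=\mathbb P\{T_\psi(z)>t_i\}.$$

Let $S$ be a union of half-open intervals or half-lines with endpoints among the $t_i$. Taking differences, the conditional probability of $\{T\in s\xi_n+S\}$ converges to $\mathbb P\{T_\psi(z)\in S\}$. By Lemma 7(ii), this limit is $a$-regular in $z_2$. The points $t_i$ were arbitrary and $T_\psi(z)$ has no atoms, so condition (ii) of Lemma 3 holds. Hence $r\ge r(\psi)=r^*$. ∎

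### C. Proof of the Lower Bound in Theorem 3

By (12), Lemma 7(iii) and Fatou's lemma, it suffices to show that $J(G)\ge J^*+c\,\omega(r)$ for every admissible $G$.

Put $k(\tau)=\tau-F^{-1}(G(\tau,\tau))$. The displacement $(h,h)$ is the sum of $(h,fh)$ and $(0,(1-f)h)$. So $\tau\mapsto G(\tau,\tau)$ is regular with constant $af+1-f\le r+1$. Consequently $k$ is $K$-Lipschitz with $K=r+2$, or it is identically $+\infty$ or $-\infty$. By (9),
$$J(G)-J^*\ge\int\mathbb E\,\ell\big(\psi(Y)-\tau,\mathbf 1\{Y>k(\tau)\}\big)\,d\tau.$$

*Case $k(v)\le y_K+3$.* For $\tau\in[v,v+1/K]$ we have $k(\tau)\le y_K+4$. On $\{Y>y_K+4\}$ the loss is at least $2(\tau-v)$, because $\psi<v$. The integral is at least $K^{-2}\,\mathbb P\{Y>y_K+4\}$.

*Case $k(v)>y_K+3$.* For $\tau\in[v-2/K,v-1/K]$ we have $k(\tau)>y_K+1$. On $\{y_K<Y\le y_K+1\}$ the loss is at least $2(v-1/K-\tau)$. The integral is at least $K^{-2}\,\mathbb P\{y_K<Y\le y_K+1\}$.

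By Lemma 4, both bounds are of order $K^{-2}e^{-y_K}\asymp\omega(r)$. ∎

## Appendix D: Many Privacy Levels

In the lower bounds below, the data take values $\pm\frac12$ with mean $\theta$. We write $q(t\mid\boldsymbol x)$ for the output density with respect to a common dominating measure. Let $\Delta_iq$ be its value at $x_i=\frac12$ minus its value at $x_i=-\frac12$.

*Proof of Theorem 4(A).* Let $w_i=\min\{1,\epsilon_i/\gamma\}$. The definition of $\gamma$ gives
$$\|w\|_2^2+4/\gamma^2=S,\qquad\sum_{i:w_i<1}(1-w_i)\epsilon_i=4/\gamma.$$
The estimator $(\langle w,\boldsymbol x\rangle+N/\gamma)/S$ is the Gaussian version of the one in [5]. It has privacy levels $\boldsymbol\epsilon\wedge\gamma$ and error at most $1/(4S)$.

For the lower bound, the derivative in $\theta$ of the output density is $\sum_i\mathbb E\,\Delta_iq(t\mid\boldsymbol X)$. Its $i$-th term also equals $\mathbb E[(X_i-\theta)q(t\mid\boldsymbol X)]/(\frac14-\theta^2)$. Mixing these two expressions, the score of the output is $\mathbb E[W_1+W_2\mid M]$, where
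$$W_1=\sum_i\frac{w_i(X_i-\theta)}{1/4-\theta^2},\qquad W_2=\sum_{i:w_i<1}(1-w_i)\frac{\Delta_iq(M\mid\boldsymbol X)}{q(M\mid\boldsymbol X)}.$$
Since $\mathbb E[W_2\mid\boldsymbol X]=0$, the two terms are orthogonal.

Under Gaussian DP, the outputs on datasets that differ in entry $i$ are a post-processing of $\mathcal N(0,1)$ and $\mathcal N(\epsilon_i,1)$ [10]. For $\epsilon_i<\gamma\le1$, their $\chi^2$-divergence is therefore at most $e^{\epsilon_i^2}-1\le\epsilon_i^2(1+\gamma^2)$. By Minkowski's inequality, the Fisher information satisfies
$$\mathcal I(\theta)\le\frac{4\|w\|_2^2}{1-4\theta^2}+\frac{16(1+\gamma^2)}{\gamma^2}\le\frac{4S}{1-4\theta^2}+16.$$
The van Trees inequality [17], with the squared-cosine prior on $[-h,h]$, states that
$$E(M)\ge\Big(\sup_{|\theta|\le h}\mathcal I(\theta)+\pi^2/h^2\Big)^{-1}.$$
For $S\ge256$, take $h=S^{-1/4}$. For smaller $S$ the claim is trivial once $C\ge16$. ∎

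*Proof of Theorem 4(B).* Let $M$ be pure $\boldsymbol\epsilon$-DP with $E(M)\le2\Lambda/n_U$. Fix any prior on $\theta$, and let $M'=\mathbb E[\theta\mid M,\boldsymbol X_U]$. Then $M'$ is $\boldsymbol\epsilon^U$-DP, and
$$\mathbb E(M'-\theta)^2\le E(M)-\mathbb E(M-M')^2.\tag{13}$$
We bound the last term from below, uniformly in the prior.

Let $\bar X_U$ be the average over $U$, and put $W=\sqrt{n_U}\,|\theta-\bar X_U|$. Privacy gives $|\Delta_iq|\le(e^{\epsilon_i}-1)q$. So, given $\boldsymbol X_U$, the log-density of $M$ is Lipschitz in $\theta$ with constant $\sum_i(e^{\epsilon_i}-1)\le2\Lambda\sqrt{n_U}$. By Bayes' rule and Jensen's inequality,
$$\sqrt{n_U}\,|M'-\bar X_U|\le\frac{\mathbb E[We^{2\Lambda W}\mid\boldsymbol X_U]}{\mathbb E[e^{-2\Lambda W}\mid\boldsymbol X_U]}\le\mathbb E[e^{6\Lambda W}\mid\boldsymbol X_U]=:H.$$
Hoeffding's inequality gives $\mathbb E(W+H)\le C_1/4$ for some $C_1$ depending only on $\Lambda$.

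Let $C_2=C_1+1+4\sqrt\Lambda$ and $n_0=4C_2^2$. Choose $\theta'\in[-\frac12,\frac12]$ at distance $C_2/\sqrt{n_U}$ from $\theta$. Couple $\boldsymbol X$ with a dataset $\boldsymbol X'$ of mean $\theta'$ so that each entry differs with probability $C_2/\sqrt{n_U}$. By Markov's inequality, each of the following conditions on $(\theta,\boldsymbol X,\boldsymbol X')$ has probability at least $3/4$:

- $W+H\le C_1$;
- $\sum_i\epsilon_i\mathbf 1\{X_i\ne X_i'\}\le4\Lambda C_2$;
- $\sqrt{n_U}\,|M(\boldsymbol X')-\theta'|\le4\sqrt\Lambda$ holds with conditional probability at least $\frac12$.

For the third condition, note that the unconditional failure probability is at most $\frac18$.

All three hold with probability at least $\frac14$. When they do, group privacy shows that $\sqrt{n_U}\,|M(\boldsymbol X)-\theta'|\le4\sqrt\Lambda$ with conditional probability at least $\frac12e^{-4\Lambda C_2}$. On that event $\sqrt{n_U}\,|M-\theta|\ge C_1+1$, whereas $\sqrt{n_U}\,|M'-\theta|\le W+H\le C_1$. Hence
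$$\mathbb E(M-M')^2\ge\frac{c_1}{n_U},\qquad c_1=\tfrac18e^{-4\Lambda C_2}.$$

Unbiased rounding reduces $L(\boldsymbol\epsilon^U)$ to the minimax error for data in $\{\pm\frac12\}$. The Bayes risk is affine in the algorithm, and it is affine and continuous on the weakly compact set of priors. By the minimax theorem [18], $L(\boldsymbol\epsilon^U)$ is therefore the supremum over priors of the optimal Bayes risk. By (13), it is at most $E(M)-c_1/n_U$. Taking the infimum over $M$ gives
$$L(\boldsymbol\epsilon^U)\le L(\boldsymbol\epsilon)-\frac{c_1}{n_U}\le\Big(1-\frac{c_1}\Lambda\Big)L(\boldsymbol\epsilon).$$
This proves (B). ∎
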